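# Risk-Averse Allocation Indices: Undecidable to Compare Over All Stopping Times, NP-Hard to Approximate Over Stationary Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—The risk-averse allocation index of Malekipirbazari and Çavuş replaces the two expectations in the Gittins ratio with dynamic risk measures. We determine how far the computation of this index can be taken. Fix a rational discount factor and a first-order mean-semideviation or mean-AVaR risk measure that has rational parameters and is not risk-neutral. If the supremum defining the index ranges over all stopping times, then no algorithm can always select, from two finite arms with rational data, one with the highest index. This holds for arbitrarily mild risk-aversion and for arms with a bounded number of states. For rewards in $[0,1]$, the index can nevertheless be approximated within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. If only stationary stopping times are allowed, comparison with a threshold is NP-complete, and approximation within a fixed additive constant is NP-hard.**

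***Index Terms*—Coherent risk measures, computational complexity, Gittins index, multiarmed bandit (MAB), optimal stopping, undecidability.**

## I. Introduction

A multiarmed bandit (MAB) consists of independent Markov reward chains, called arms, of which a decision-maker advances one at a time. For expected discounted reward, Gittins [1] shows that it is optimal to advance the arm whose state has the highest index. This index is the best ratio of discounted reward to discounted time that a stopping rule can achieve on that arm alone. The theorem is useful because the index is cheap: the states can be ranked greedily [2], and all indices of an $n$-state arm are obtained in $O(n^3)$ arithmetic operations [3].

Malekipirbazari and Çavuş [4] study MAB under the dynamic coherent risk measures of [5]. Their *risk-averse allocation index* (RAI) evaluates the numerator and the denominator of the Gittins ratio by such a measure. They state that a stationary stopping time attains the supremum, adapt the greedy algorithm of [2], and regard the computation as little harder than in the risk-neutral case.

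A different family of indices is obtained by calibrating an arm against a retirement reward. Caro and Das Gupta [6] and Kim and Lim [7] do this for robust bandits, Cohen and Treetanthiploet [8] for nonlinear expectations, and Malekipirbazari and Çavuş [9] for dynamic risk measures. Those indices evaluate reward and time under a common worst-case measure. RAI uses a separate one for each, and this difference is the subject of our article.

The closest hardness results concern models with more control than a stopping problem offers. Raskin and Sankur [10] evaluate one policy of a Markov decision process (MDP) in two environments, and establish NP-hardness and a need for infinite memory. Undecidability is known for deterministic strategies in multiobjective stochastic games [11] and for partially observable MDPs [12]. Piribauer and Baier [13] relate the static conditional value-at-risk in MDPs to the Positivity problem. An arm, by contrast, is one fully observed chain with known transition probabilities, and the only decision is when to stop. We are not aware of an earlier complexity bound for RAI.

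We consider the two families of risk measures used in [4]. For every rational discount factor and every rational choice of risk parameters other than the risk-neutral one, we prove the following:

1) Over all stopping times, it is undecidable whether RAI reaches a given rational threshold, even for arms of bounded size. No algorithm implements the RAI policy for two arms, however ties are broken (Theorem IV.1).

2) For rewards in $[0,1]$, this index has a fully polynomial additive approximation scheme (Theorem V.1).

3) Over stationary stopping times, the threshold problem is NP-complete. For rewards in $[0,1]$, approximation within some fixed additive constant is NP-hard (Theorem V.2).

Thus, under the first reading of the definition, no exact algorithm can replace that of [4]. Under the second, no polynomial one can, unless P = NP.

We borrow the storage of counters in exponents from Minsky [14], and the verification of a guessed zero test on a side branch from counter games (see, e.g., [15]). Slopes of Pareto curves are followed through transitions in [16], and the rounding of Pareto sets is standard [17]. The main difficulty here is that a stopping rule cannot choose between two continuations. We let the worst-case measure of the denominator make that choice. Since this measure only reduces the weight of the rejected continuation, the construction must also account exactly for everything that happens after a rejection.

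## II. Problem Description and Preliminaries

An *arm* is a finite Markov chain $x_1,x_2,\dots$ with rational transition probabilities and rational rewards $r(x)\ge0$. The costs of [4] are $-r(x)$. For a one-step risk measure $\rho$, we write $\sigma(Y)=-\rho(-Y)$. First-order mean-semideviation gives

$$\sigma(Y)=\mathbb E Y-\kappa\,\mathbb E(\mathbb EY-Y)_+, \tag{1}$$

and mean-average value-at-risk (mean-AVaR) gives

$$\sigma(Y)=\lambda\,\mathbb EY+(1-\lambda)\max_{\eta}\Big\{\eta-\frac{\mathbb E(\eta-Y)_+}{1-\alpha}\Big\}. \tag{2}$$

The maximum in (2) is the mean of $Y$ over its lower tail of probability $1-\alpha$. Both functionals are monotone, positively homogeneous, and translation equivariant. Hence they are 1-Lipschitz in the supremum norm. Also, $\sigma(Y)\le\mathbb EY$.

*Assumption II.1:* Throughout, the discount factor $\beta\in(0,1)$ and the risk measure are fixed. The latter is (1) with $\kappa\in(0,1]$, or (2) with $\alpha\in(0,1)$ and $\lambda\in[0,1)$. All these parameters are rational, and constants may depend on them.

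The excluded values $\kappa=0$ and $\lambda=1$ give the Gittins index. We put $D=1/(1-\beta)$ and $D_k=1+\beta+\dots+\beta^{k-1}$.

A *rule* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ of the natural filtration of the arm. It plays at steps $1,\dots,\tau-1$. With $\varrho^\beta$ denoting the nested discounted risk measure of [4], its *values* are

$$A(\tau)=-\varrho^\beta\big(-r(x_1),\dots,-r(x_{\tau-1}),0,0,\dots\big),$$

$$B(\tau)=-\varrho^\beta\big(\underbrace{-1,\dots,-1}_{\tau-1},0,0,\dots\big).$$

A rule that stops at once has values $(0,0)$. A rule that plays the initial state $x$ has values

$$A=r(x)+\beta\sigma(A'),\qquad B=1+\beta\sigma(B'). \tag{3}$$

Here $A'$ and $B'$ are the values of the continuation rule, viewed as functions of the next state. Continuations after different next states can be chosen independently.

*Definition II.1 ([4, Definition IV.1]):* The RAI of an initial state $x$ is

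$$\nu(x)=\sup_{\tau\ge2}\frac{A(\tau)}{B(\tau)}.$$

We write $\nu_{\rm st}(x)$ for the maximum over *stationary* rules, that is, rules $\tau=\inf\{t\ge2:x_t\in\Theta\}$ with $\Theta$ a set of states.

For a *charge* $\mu\ge0$, let $W(\mu)=\sup_{\tau\ge2}(A-\mu B)$. Since $1\le B\le D$,

$$\operatorname{sign}(\nu(x)-\mu)=\operatorname{sign}W(\mu),\qquad |\nu(x)-\mu|\ge |W(\mu)|/D. \tag{4}$$

The same holds for $\nu_{\rm st}$ when $W$ is restricted to stationary rules.

*Example II.1:* Take (1) with $\kappa=1$, and $\beta=1/2$. State $x$ has reward 0 and moves with equal probabilities to $y_1$ and $y_2$, which have rewards 8 and 16. Both lead to a state $z$ with reward 2, after which all rewards are zero.

A rule that stops at $y_1$ or $y_2$ has $A\le17/8$. For the other rules, let $b_j\in\{0,1\}$ indicate whether $z$ is played after $y_j$. Playing beyond $z$ does not help, and

$$\frac AB=\frac{80+6b_1+2b_2}{24+3\min(b_1,b_2)+\max(b_1,b_2)}.$$

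Therefore $\nu(x)=86/25$, attained at $(b_1,b_2)=(1,0)$, whereas $\nu_{\rm st}(x)=10/3$. If each $y_j$ receives its own copy of $z$, both indices equal $86/25$. Algorithm 1 of [4] returns $10/3$ for both arms.

*Remark:* The example contradicts [4, Proposition IV.1]. The calculation following (24) in [4] identifies $\varrho^\beta(1,\dots,1,0,\dots)$ with $-\varrho^\beta(-1,\dots,-1,0,\dots)$. This is valid for deterministic $\tau$, but for the optimal rule above the two quantities are $27/16$ and $25/16$.

We need two estimates. Let $C=2$ for (1), and $C=2/(1-\alpha)$ for (2).

*Lemma II.1:*

a) If $Y\le Y'$, then $\sigma(Y')-\sigma(Y)\le C\,\mathbb E(Y'-Y)$.

b) If $Y\ge M\ge0$ and $E$ is an event, then $\sigma(Y\mathbb 1_{E^c})\le\sigma(Y)-M\,\mathbb P(E)$.

*Proof:* We use the dual representation $\sigma(Y)=\min_\xi\mathbb E[\xi Y]$, where $\xi$ ranges over a set of probability densities bounded by $C$ [18]. For (1), a minimizer is

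$$\xi=1+\kappa\big(\mathbb 1_{\{Y<\mathbb EY\}}-\mathbb P(Y<\mathbb EY)\big).$$

For (2), a minimizer equals $\lambda+(1-\lambda)/(1-\alpha)$ below the $(1-\alpha)$-quantile of $Y$, equals $\lambda$ above it, and takes an intermediate value at it. In both cases it is a nonincreasing function of $Y$.

Testing $Y'$ against the minimizer for $Y$ gives a). For b), let $\tilde Y$ equal $M$ on $E$ and $Y$ elsewhere, and let $\xi$ be its minimizer. Since $\tilde Y$ is smallest on $E$ and $\mathbb E\xi=1$, we have $\xi\ge1$ on $E$. Hence

$$\sigma(Y\mathbb 1_{E^c})\le\mathbb E[\xi(\tilde Y-M\mathbb 1_E)]\le\sigma(\tilde Y)-M\,\mathbb P(E),$$

and $\sigma(\tilde Y)\le\sigma(Y)$. ■

## III. Construction and Decomposition of Arms

In this section, we build arms whose stopping problem obeys a prescribed recursion in the charge.

Each arm has an absorbing state $\bot$ with reward zero. Playing $\bot$ leaves $A$ unchanged and cannot decrease $B$, so we consider only rules that stop there. The *full rule* stops nowhere else. By monotonicity, its values $(\bar A_x,\bar B_x)$ bound those of every rule started at $x$.

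First, let $Y$ take the values $y_1,y_2,y_3$ with probabilities $p_*,p_*,1-2p_*$, where $y_3\ge\max(y_1,y_2)$. We fix $p_*$ so that

$$\sigma(Y)=h\min(y_1,y_2)+\ell\max(y_1,y_2)+(1-h-\ell)y_3 \tag{5}$$

with rational $h>\ell>0$ and $h+\ell\le1$. For (1), take $p_*=1/2$, which gives $h=(2+\kappa)/4$ and $\ell=(2-\kappa)/4$. For (2), take a rational $p_*$ with $(1-\alpha)/2<p_*<\min(1-\alpha,1/2)$, which gives

$$h=\lambda p_*+(1-\lambda)\frac{p_*}{1-\alpha},\qquad \ell=\lambda p_*+(1-\lambda)\Big(1-\frac{p_*}{1-\alpha}\Big).$$

Define

$$\theta=h/\ell>1,\qquad M=\theta CD/\beta^2\ge2\theta.$$

Our arms are assembled from three components.

1) A *path* of length $k$, with prize $R$ and exit $x'$, consists of $k$ new states visited deterministically and followed by $x'$. The last of them has reward $\beta^{1-k}R$, and the others have reward zero. A rule that completes the path has values $(R+\beta^kA',\,D_k+\beta^kB')$, where $(A',B')$ are its values at $x'$. A rule that abandons the path has $A=0$. The exit is $\bot$ unless specified.

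2) A *hub* is a state with reward zero whose successors are the first states of distinct paths, each with prize at least $M$.

3) A *gate* is a state with some reward $r$ that moves to a given state with probability $p$, and to $\bot$ otherwise. Playing it gives the values $(r+\delta A',\,1+\delta B')$, where $\delta/\beta$ is $\sigma$ of a Bernoulli$(p)$ variable. The factor $\delta$ is continuous in $p$, rational for rational $p$, and runs from $0$ to $\beta$. It can therefore be made positive, rational, and arbitrarily small.

*Lemma III.1:* Let $0\le\mu\le\theta$. Modify a rule started at a hub so that it plays the hub and completes every path, with arbitrary continuations after the newly completed paths. Then $A-\mu B$ does not decrease.

*Proof:* If the original rule stops at the hub, it yields zero, while the modified rule yields at least $\beta M-\theta D\ge0$. Otherwise, let $E$ be the event of entering a path that the original rule abandons. By Lemma II.1, the modification raises $A$ by at least $\beta M\,\mathbb P(E)$ and raises $B$ by at most $\beta CD\,\mathbb P(E)$. The claim follows from $M\ge\theta CD$. ■

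The next lemma lets one successor receive different weights in $A$ and in $B$.

*Lemma III.2:* There are positive rationals $\omega_0,\bar p,\bar u,b$ and a compact interval $J\subset(0,\infty)$, with $\omega_0$ in its interior, for which the following holds. For rational $p\in(0,\bar p]$ and $\omega\in J$, one can compute a rational $q(p,\omega)\in[0,1-p-\bar u]$ such that the variable

$$Y=\begin{cases}y&\text{with probability }p,\\ D_5&\text{with probability }q(p,\omega),\\ D_2&\text{with probability }u,\\ 1&\text{otherwise},\end{cases}$$

where $y\in[D_2,D_4]$ and $u\in[0,\bar u]$, has these properties:

a) $\sigma(Y)$ is affine in $y$ with slope $p\omega$;

b) if $\omega=\omega_0$ and $y$ is rational, one can compute a rational $u\in[0,\bar u]$ with $\sigma(Y)=b$.

*Proof:* For (1), pick a rational $q_0\in(D_4/D_5,1)$, and put $\omega_0=1+\kappa q_0$ and $q=(\omega-1)/\kappa$. If $J$ is short enough, then $D_4/D_5<q<1$. Thus $\mathbb EY\ge D_4$, and (1) gives

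$$\sigma(Y)=1+p\omega(y-1)+\beta\omega u+q(1-\kappa+\kappa q)(D_5-1).$$

For (2), write $\omega=\lambda+(1-\lambda)f/(1-\alpha)$. Let $J$ correspond to $f\in[1/4,3/4]$ and $\omega_0$ to $f=1/2$, and put $q=\alpha-(1-f)p$. The lower tail consists of the outcomes $1$ and $D_2$ and a fraction $f$ of the outcome $y$. Hence

$$\sigma(Y)=1+p\omega(y-1)+\beta\Big(\lambda+\frac{1-\lambda}{1-\alpha}\Big)u+\lambda q(D_5-1).$$

In both cases, the probabilities are valid for small $\bar p$ and $\bar u$, and a) follows.

For $\omega=\omega_0$, both formulas have the form $\psi+\chi u+O(p)$. Here $\psi$ and $\chi$ are positive rational constants, and the last term is independent of $u$ and uniform in $y$. Set $b=\psi+\chi\bar u/2$. The solution of $\sigma(Y)=b$ is $u=\bar u/2+O(p)$, which lies in $[0,\bar u]$ after $\bar p$ is decreased. ■

We use two kinds of hubs. In describing them, we assume that the values at their exits lie in $[0,2\theta]\times[0,D_2]$.

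A *splitting hub* enters, with probability $p_*$ each, two paths of length 2 with prizes $M$ and $2M$ and with prescribed exits. Otherwise, it enters a path of length 5 with prize $3M$. Suppose that all paths are completed and the two exits have values $(A_1,B_1)$ and $(A_2,B_2)$. The prizes fix the order of the outcomes for $A$, so (5) gives

$$\begin{aligned}A&=\text{const}+\beta^3(hA_1+\ell A_2),\\ B&=\text{const}+\beta^3\min\{hB_1+\ell B_2,\ \ell B_1+hB_2\}.\end{aligned} \tag{6}$$

A *linking hub* with parameters $(p,\omega,u)$ enters, with probability $p$, a path of length 2 with prize $MD_2$ and a prescribed exit. Otherwise, it enters one of six side paths, with length in $\{1,2,5\}$ and prize in $\{M,MD_5\}$. Length and prize are conditionally independent given that a side path is entered. The unconditional probabilities of a side path with prize $MD_5$, with length 5, and with length 2 are $q(p,\omega)$, $q(p,\omega_0)$, and $u$, respectively.

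Suppose that all paths are completed. Applying Lemma III.2 to the outcomes for $B$, and with $u=0$ to the outcomes for $A$ divided by $M$, we obtain

$$A=\text{const}+\beta^3p\omega A',\qquad B=\text{const}+\beta^3p\omega_0B'. \tag{7}$$

*Proposition III.1:* There is a constant $\bar a>0$ with the following property. Consider a finite directed graph with a distinguished node $\mathsf F$. Let each node $s$ have two outgoing edges, leading to nodes $s_1$ and $s_2$. Let edge $j$ carry rationals $t_j=t_j(s)\in(1,\theta)$ and $a_j=a_j(s)\in(0,\bar a]$, and let $\gamma\ge2$ be an integer.

Then one can construct an arm whose states include the nodes, with known rational $\bar A_s$ and a common rational $\bar B_s=d$, such that the functions

$$G_s(\mu)=\frac\gamma d\,\sup_{\tau\ge1}\big[\mu(\bar B_s-B(\tau))-(\bar A_s-A(\tau))\big],\qquad \mu\ge0, \tag{8}$$

are $\gamma$-Lipschitz and satisfy, for $0\le\mu\le1$,

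$$G_s(\mu)=\max_{j\in\{1,2\}}\big\{a_jG_{s_j}(t_j\mu)+a_{j'}G_{s_{j'}}(t_{j'}\mu/\theta)\big\}, \tag{9}$$

where $j'=3-j$. For $s=\mathsf F$, the maximum also includes the term $\gamma\mu-\gamma+1$.

*Proof:* Fix a gate factor $\delta\le\min\{\beta/D,\,1/(10M)\}$. A *splitter* is a gate with this factor followed by a splitting hub, and a *link* is such a gate followed by a linking hub. Each node $s$ becomes the gate of a splitter. Its $j$th exit leads to $s_j$ through a chain of $n$ links.

*Step 1: Parameters of the links.* Put $T=t_1$ for the first chain and $T=t_2/\theta$ for the second, so that $1/\theta<T<\theta$. Let $T_k=1+k(T-1)/n$, and give the $k$th link the parameter $\omega_k=\omega_0T_{k-1}/T_k$, for $k=1,\dots,n$. For a sufficiently large constant $n$, all $\omega_k$ lie in $J$.

Set $p_k=\bar p$ for $k<n$, and determine $p_n$ from

$$\delta\beta^3h\prod_{k=1}^n(\delta\beta^3p_k\omega_k)=a_1$$

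for the first chain. For the second chain, replace $h$ and $a_1$ with $\ell$ and $a_2$. Since $p_n$ is at most a constant times $a_j$, a small constant $\bar a$ ensures $p_n\le\bar p$.

*Step 2: Values of the full rule.* We prescribe $\bar B=d'$ at the gates of links and $\bar B=d$ at the gates of splitters, where

$$d'=1+\delta(1+\beta b),$$

$$d=1+\delta\big(1+\beta[(h+\ell)(D_2+\beta^2d')+(1-h-\ell)D_5]\big).$$

Both lie in $[1,D_2]$ because $\delta D\le\beta$. In each link, choose $u$ by Lemma III.2 b), with $y$ equal to $D_2$ plus $\beta^2$ times the prescribed $\bar B$ of its exit.

We also prescribe $\bar A_{\mathsf F}=(1-1/\gamma)d$, and $\bar A=2\theta$ at every other gate. These numbers lie in $[1/2,2\theta]$, and the resulting $A$-value at any hub is at most $5M$. Define the reward of each gate as its prescribed $\bar A$ minus $\delta$ times the $A$-value of its hub. This reward is nonnegative.

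The prescribed values solve (3) for the full rule. That system is a contraction, so they are the true values. In particular, every rule has values in $[0,2\theta]\times[0,D_2]$ at every gate, as (6) and (7) require.

*Step 3: The recursion.* Define $G_x$ by (8) for every gate $x$. The full rule shows that $G_x\ge0$. At a node, $0\le\bar B_s-B\le d$ gives the Lipschitz bound.

Let $\mu\le\theta$. Stopping at $x$ contributes $(\gamma/d)(\mu\bar B_x-\bar A_x)$ to (8). This equals $\gamma\mu-\gamma+1$ at $\mathsf F$. At other gates it is nonpositive and can be ignored. If the gate is played, Lemma III.1 allows us to assume that the hub is played and all its paths are completed. For a link with exit $x'$, (7) then gives

$$G_x(\mu)=\delta\beta^3p\omega\,G_{x'}(\omega_0\mu/\omega).$$

The two exits $x',x''$ of a splitter have the same $\bar B$. Hence, by (6), playing the gate of a splitter contributes

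$$\delta\beta^3\max\big\{hG_{x'}(\mu)+\ell G_{x''}(\mu),\ \ hG_{x'}(\mu/\theta)+\ell G_{x''}(\theta\mu)\big\}.$$

If $\mu\le1$ at the node, then all charges along the chains are at most $\theta$, because $T_k\le\theta$ on the first chain and $T_k\le1$ on the second. Substituting the link formula $n$ times yields (9). ■

*Remark:* The maximum over $j$ in (9) corresponds to no action of the decision-maker. It comes from the minimum in (6), which enters $A-\mu B$ with a negative sign.

## IV. Counter Machines and Undecidability

A *two-counter machine* has two nonnegative integer counters and finitely many instructions of three types:

1) increment counter $i$ and go to $I'$;
2) if counter $i$ is zero, go to $I'$; otherwise decrement it and go to $I''$;
3) halt.

We use two classical facts. For each recursively enumerable set $U$, some two-counter machine halts from the counter values $(2^m,0)$ if and only if $m\in U$ [14]. There are also disjoint recursively enumerable sets $U_1,U_2$ such that no decidable set contains $U_1$ and is disjoint from $U_2$ [19].

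We store a vector $z=(z_0,z_1,z_2,z_3)\in\mathbb Z^4$ in the charge. Coordinates $z_1$ and $z_2$ hold the counters, $z_0$ pays for auxiliary steps, and $z_3$ marks rejected continuations. Let $e_0,\dots,e_3$ be the unit vectors, and put $w=(9,1,1,2)$.

Choose primes $\pi_0<\pi_2<\pi_3$ exceeding the numerator and the denominator of $\theta$, and set $g_i=\pi_i/(\pi_i-1)$ for $i=0,2,3$. Take the primes so large that $g_1=\theta/(g_0^9g_2g_3^2)$ exceeds 1. Comparing the exponents of $\pi_3,\pi_2,\pi_0$ in turn shows that $\theta,g_0,g_2,g_3$ are multiplicatively independent. Hence so are $g_0,\dots,g_3$. Define

$$\mu_z=\prod_{i=0}^3g_i^{-z_i}.$$

Then $\mu_w=1/\theta$, and $\mu_z=1$ only for $z=0$.

Table I associates a graph with a machine. Edge $j$ of a node leads to $s_j$ and has a vector label $v_j$. Each node is *free* or *forced*. We call the first five nodes *auxiliary*.

**TABLE I. Graph of a Two-Counter Machine**

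| Node $s$ | Type | $(s_1,v_1)$ | $(s_2,v_2)$ |
|---|---|---|---|
| $\mathsf F$ | free | $(\mathsf F,e_0)$ | $(\mathsf P,e_3)$ |
| $\mathsf P$ | free | $(\mathsf P,e_3)$ | $(\mathsf T,e_0)$ |
| $\mathsf T$ | free | $(\mathsf T,e_1)$ | $(\mathsf Z_1,e_0)$ |
| $\mathsf Z_1$ | free | $(\mathsf Z_1,e_2)$ | $(\mathsf F,e_0)$ |
| $\mathsf Z_2$ | free | $(\mathsf Z_2,e_1)$ | $(\mathsf F,e_0)$ |
| Increment $I$ of counter $i$ | forced | $(\mathsf T,e_0)$ | $(I',w-e_i)$ |
| Test $I$ of counter $i$ | free | $(I^0,e_0)$ | $(I'',e_i)$ |
| Extra node $I^0$ of that test | forced | $(\mathsf Z_i,e_0)$ | $(I',w-e_0)$ |
| Halt | free | $(\mathsf P,e_3)$ | $(\mathsf P,e_3)$ |

A *position* is a pair $(s,z)$. Move $j$ produces two successors:

$$\text{the selected one, }(s_j,\,z-v_j),\qquad\text{and the rejected one, }(s_{j'},\,z-v_{j'}+w).$$

Both moves are legal at a free node, and only move 1 is legal at a forced node.

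A set of positions is *closed* if each member $(s,z)$ has $\mu_z\le1$, and either equals $(\mathsf F,0)$ or has a legal move with both successors in the set. A position is *winning* if it belongs to a closed set. The set of all winning positions is itself closed. A machine configuration with instruction $I$ and counter values $n_1,n_2$ is *encoded* by the position $(I,(8,n_1,n_2,0))$.

*Lemma IV.1:* An encoded configuration is winning if and only if the machine does not halt from it.

*Proof:* *Necessity.* From a winning position $(s,z)$, follow selected successors within a closed set. Each step multiplies $\mu_z$ by at least $\min_ig_i>1$, so the process ends at $(\mathsf F,0)$. Thus $z$ is the sum of the labels along a walk from $s$ to $\mathsf F$. In particular, $z\ge0$. If $s=\mathsf Z_i$ and $z_3=0$, the walk cannot enter $\mathsf P$, and therefore $z_i=0$.

Let $(I,z)$ be a winning encoded configuration. It is not a halting one, since both possible selected successors would have last coordinate $-1$. At an increment, the forced move makes $(I',z+e_i)$ winning. At a test, there are two cases.

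- If move 2 is used, then $(I'',z-e_i)$ is winning, so $z_i\ge1$.
- If move 1 is used, then $(I^0,z-e_0)$ is winning. So are its successors $(\mathsf Z_i,z-2e_0)$ and $(I',z)$, and hence $z_i=0$.

In every case, the next configuration of the machine is winning. By induction, the machine never halts.

*Sufficiency.* Call $z$ *marked* if $z\ge(8,0,0,1)$. At a free node with $z\ge0$, every rejected successor has a marked vector, since $w-e_k\ge(8,0,0,1)$ for all $k$.

Call a position $(s,z)$ at an auxiliary node *clearable* if $z$ is the label sum of a walk from $s$ to $\mathsf F$. Such a position with $z\ge0$ and $z_0\ge6$ is clearable in each of these cases:

$$z_3\ge1;\qquad s\in\{\mathsf P,\mathsf T\};\qquad s=\mathsf Z_i\text{ and }z_i=0. \tag{10}$$

Indeed, if $z_3\ge1$, walk to $\mathsf F$ and then around the cycle $\mathsf F,\mathsf P,\mathsf T,\mathsf Z_1,\mathsf F$. This uses $e_3$ once and $e_0$ at most six times, and the loops supply the rest of $z$. If $z_3=0$, the direct walk to $\mathsf F$ with its loops suffices in the other two cases.

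Suppose that the run of the machine is infinite. Consider the set consisting of:

1) all clearable positions;
2) all $(I,z)$, with $I$ an instruction, such that $z$ is marked or $(I,z)$ encodes a configuration of the run;
3) all $(I^0,z-e_0)$ such that $(I,z)$ is in item 2, $I$ tests counter $i$, and either $z$ is marked or $z_i=0$.

All its vectors are nonnegative, and it contains every position with a marked vector. At free nodes, we therefore need to check only the selected successor.

A clearable position other than $(\mathsf F,0)$ selects the first edge of its walk. An increment in item 2 has one clearable successor, by (10), and one successor in item 2. A test uses move 1 if $z$ is marked or $z_i=0$, and otherwise follows the run by move 2. A position in item 3 has the successors $(\mathsf Z_i,z-2e_0)$, which is clearable by (10), and $(I',z)$, which is in item 2. Finally, a halting instruction occurs only with marked $z$, and then $(\mathsf P,z-e_3)$ is clearable. The set is closed. ■

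We now turn the graph into an arm. Put $t_j=1/\mu_{v_j}$. Every label satisfies $0\le v_j\le w$ and differs from $0$ and $w$, so $t_j\in(1,\theta)$. Put $a_j=c_jt_j^{-\gamma}$, where

$$c_1=c_2=\frac1{1+\theta^{-\gamma}}\ \text{ at free nodes},\qquad c_1=1-\frac{\theta^{-\gamma}}2,\ \ c_2=\frac12\ \text{ at forced nodes}.$$

The number $m_j=c_j+c_{j'}\theta^{-\gamma}$ equals 1 for every legal move. At a forced node, $m_2<1$, because $m_1-m_2=(c_1-c_2)(1-\theta^{-\gamma})>0$. Fix an integer $\gamma\ge2$ so large that all $a_j\le\min\{\bar a,1/4\}$, and apply Proposition III.1.

*Lemma IV.2:* The functions $\Delta_s(\mu)=\mu^\gamma-G_s(\mu)$ are nonnegative. Moreover, $\Delta_s(\mu_z)=0$ if and only if $(s,z)$ is winning.

*Proof:* For $\mu>1$, the Lipschitz bound and the inequality $\mu^\gamma-1>\gamma(\mu-1)$ give

$$\Delta_s(\mu)>\Delta_s(1). \tag{11}$$

For $\mu\le1$, (9) becomes

$$\Delta_s(\mu)=\min_j\big\{(1-m_j)\mu^\gamma+a_j\Delta_{s_j}(t_j\mu)+a_{j'}\Delta_{s_{j'}}(t_{j'}\mu/\theta)\big\}. \tag{12}$$

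At $\mathsf F$, the minimum also includes $\mu^\gamma-\gamma\mu+\gamma-1$, which is nonnegative and vanishes only at $\mu=1$.

Let $L$ be the infimum of $\Delta_s(\mu)$ over all nodes and all $\mu\ge0$. By (11), it equals the infimum over $\mu\in[0,1]$, and so it is finite. If $L<0$, then (12) gives $L\ge L/2$, which is impossible. This proves nonnegativity.

For $\mu=\mu_z$, the two charges on the right of (12) are exactly those of the successors under move $j$. If $\Delta_s(\mu_z)=0$, then $\mu_z\le1$ by (11). By (12), either $(s,z)=(\mathsf F,0)$, or $\Delta$ vanishes at both successors of a legal move. Thus the positions at which $\Delta$ vanishes form a closed set.

Conversely, let $L'$ be the supremum of $\Delta_s(\mu_z)$ over a nonempty closed set. It is finite, since all the charges are at most 1. By (12), $L'\le L'/2$, and so $L'=0$. ■

*Theorem IV.1:* Under Assumption II.1, there is an integer $N$ for which the following hold.

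a) Given an arm with at most $N$ states, a state $x$, and a rational $\mu$, it is undecidable whether $\nu(x)\ge\mu$.

b) No algorithm, given two arms with at most $N$ states each and their current states, always returns an arm whose current state has the highest RAI.

*Proof:* Fix a recursively enumerable set $U$, a machine for it with initial instruction $s$, and the arm constructed above. Given $m$, put

$$z=(8,2^m,0,0),\qquad \mu=\mu_z,\qquad K=\bar A_s-\mu d+d\mu^\gamma/\gamma.$$

By (8), the supremum of $A-\mu B$ over all rules started at $s$ is $K-(d/\gamma)\Delta_s(\mu)$.

Add a gate $x$ leading to $s$, with a factor $\delta_0>0$ such that $\delta_0K\le\mu$, and with reward $\mu-\delta_0K$. At $x$, we have

$$W(\mu)=-\delta_0(d/\gamma)\Delta_s(\mu).$$

From (4) and Lemmas IV.1 and IV.2, we obtain

$$\nu(x)=\mu\ \text{ if }m\notin U,\qquad \nu(x)<\mu\ \text{ if }m\in U. \tag{13}$$

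The arm is computable from $m$, and its number of states does not depend on $m$. Taking $U$ undecidable proves a).

For b), construct one arm for each of the inseparable sets $U_1$ and $U_2$. For the same $m$, both arms have the same $\mu$. By (13), arm 2 has the strictly higher index when $m\in U_1$, and arm 1 has it when $m\in U_2$. The set of $m$ for which the algorithm returns arm 2 would be decidable, contain $U_1$, and be disjoint from $U_2$. ■

*Remark:* Only the reward and the transition probabilities of the initial state vary with $m$. Also, a one-state arm with reward $\mu$ has index $\mu$. Hence a) concerns exactly the comparison on which the RAI policy for a one-armed bandit is based.

## V. Approximation of the Risk-Averse Indices

We first show that the undecidability is confined to exact comparison.

*Theorem V.1:* Under Assumption II.1, for arms with rewards in $[0,1]$, the index $\nu(x)$ can be computed within additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

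*Proof:* Let the arm have $n$ states, and let $1/\zeta$ be a positive integer. The *grid* consists of the multiples of $\zeta$ in $[0,D]$. For a grid point $\eta$, define

$$\Phi_\eta(Y)=\big(\mathbb EY,\ \mathbb E(\eta-Y)_+,\ \mathbb P(Y<\eta),\ \mathbb P(Y\le\eta)\big).$$

We claim that each grid-valued $Y$ has a grid point $\eta$ such that, for every $\tilde Y$ with values in $[0,D]$,

$$\|\Phi_\eta(\tilde Y)-\Phi_\eta(Y)\|_\infty\le\zeta\quad\Longrightarrow\quad|\sigma(\tilde Y)-\sigma(Y)|=O(\zeta). \tag{14}$$

For (1), take $\eta$ within $\zeta$ of $\mathbb EY$. Replacing the inner mean in (1) with $\eta$ changes either value by at most $2\zeta$, which gives (14).

For (2), take a $(1-\alpha)$-quantile of $Y$ on the grid. It attains the maximum in (2) for $Y$. For $\tilde Y$, the concave function being maximized has, at $\eta$, right derivative at most $\zeta/(1-\alpha)$ and left derivative at least $-\zeta/(1-\alpha)$. Its maximum is attained in $[0,D]$, so it exceeds the value at $\eta$ by at most $D\zeta/(1-\alpha)$. This again gives (14).

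Let $S_k(x)$ be the set of value pairs of rules from $x$ with $2\le\tau\le k+1$. We compute approximations $\hat S_k(x)$ consisting of grid pairs, starting from $\hat S_0=\emptyset$. A *selection* assigns to each successor $x'$ of $x$ a pair in $\hat S_{k-1}(x')\cup\{(0,0)\}$. It thereby defines two random variables $Y$ and $Y'$.

Fix grid points $\eta,\eta'$. Each of the eight coordinates of $(\Phi_\eta(Y),\Phi_{\eta'}(Y'))$ is a sum with one term per successor. Round each term down to a multiple of $\zeta/n$. There are $O((n/\zeta)^8)$ vectors of rounded partial sums. Hence dynamic programming over the successors finds, in polynomial time, one selection for each attainable vector of rounded sums. Do this for all $\eta,\eta'$. For each selection found, evaluate (3), round both coordinates down to the grid, and put the result in $\hat S_k(x)$.

By (14), every selection is matched within $O(\zeta)$ by one that was found. Since $\sigma$ is 1-Lipschitz, the largest Hausdorff distance $\epsilon_k$ between $S_k(x)$ and $\hat S_k(x)$, in the supremum norm, satisfies $\epsilon_k\le\beta\epsilon_{k-1}+O(\zeta)$ with $\epsilon_0=0$. Thus $\epsilon_k=O(\zeta)$.

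Truncating a rule after $k$ plays changes its values by at most $\beta^kD$. All pairs considered lie in $[0,D]\times[1,D]$, where the ratio is Lipschitz. Therefore, for a suitable $k=O(\log(1/\zeta))$, the largest ratio in $\hat S_k(x)$ is within $O(\zeta)$ of $\nu(x)$. It remains to take $\zeta$ proportional to $\varepsilon$. ■

Restricting the supremum to stationary rules restores decidability, but at the price of efficient approximation. Let $f^*$ denote the largest fraction of the edges of a graph that lie in a cut. There is a constant $\varepsilon_1>0$ such that, given a graph and a rational $f_0\in[0,1]$, it is NP-hard to distinguish $f^*\ge f_0$ from $f^*\le f_0-\varepsilon_1$ [20].

*Theorem V.2:* Under Assumption II.1, deciding whether $\nu_{\rm st}(x)\ge\mu$ is NP-complete. Moreover, there is a constant $\varepsilon_0>0$ such that computing $\nu_{\rm st}(x)$ within additive error $\varepsilon_0$ is NP-hard. This holds even for arms with rewards in $[0,1]$ that reach $\bot$ within nine plays.

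*Proof:* For a fixed stopping set, the values at all states form the unique solution of (3), with zero values at the stopping states. Fixing the minimizing densities described in the proof of Lemma II.1 turns (3) into nonsingular linear systems with coefficients of polynomial length. The values are therefore rationals of polynomial length. They can be guessed and checked together with the stopping set, so the problem is in NP.

For hardness, take a graph. For each vertex, create a state with reward 1 that moves to $\bot$. For each of the two orientations $(i,j)$ of each edge, create a splitting hub with first exit $i$ and second exit $j$. Every rule at such a hub has $A\le3M$ and $B\le D_6$.

Fix a rational $p\in(0,\beta/6]$ with $(1-p)D_7\ge D_6$, and with $p\le1-\alpha$ in case (2). Add a root with reward zero. With probability $p$, it moves to a uniformly chosen hub. Otherwise, it enters a path of length 7 with prize $6M$. We maximize $A-B$ at the root over stopping sets.

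A rule that stops at the root or abandons the long path has $A-B\le3\beta pM\le\beta^2M/2$. The full rule has $A-B\ge\beta^2M-D>\beta^2M/2$. Hence an optimal rule plays the root and completes the long path.

The hub outcomes then lie at or below the mean in case (1), and inside the lower tail in case (2), for both $A$ and $B$. Consequently, $A-B$ at the root is a constant plus $\beta p\omega$ times the average of $A-B$ over the hubs. Here $\omega=1+\kappa(1-p)$ in case (1), and $\omega=\lambda+(1-\lambda)/(1-\alpha)$ in case (2).

Each path belongs to a single hub. By Lemma III.1, we may therefore play all hubs and complete all paths while keeping the rule stationary. Let $b_i\in\{0,1\}$ indicate whether vertex $i$ is played. By (6), $A-B$ at hub $(i,j)$ is a constant plus

$$\beta^3\big[hb_i+\ell b_j-h\min(b_i,b_j)-\ell\max(b_i,b_j)\big]=\beta^3(h-\ell)\,b_i(1-b_j).$$

The maximum at the root is thus $K_0+K_1f^*$, where $K_0>0$ and $K_1=\beta^4p\omega(h-\ell)/2>0$ are rational constants independent of the graph.

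Add an initial gate $x$ leading to the root, with a constant factor $\delta\le1/(K_0+K_1)$ and reward $1-\delta(K_0+K_1f_0)$. The maximum of $A-B$ over stationary rules from $x$ is $\delta K_1(f^*-f_0)$. By (4),

$$f^*\ge f_0\ \Rightarrow\ \nu_{\rm st}(x)\ge1,\qquad f^*\le f_0-\varepsilon_1\ \Rightarrow\ \nu_{\rm st}(x)\le1-\delta K_1\varepsilon_1/D.$$

The arm reaches $\bot$ within nine plays, and its rewards are bounded by a constant. Dividing the rewards by that constant completes the proof. ■

Finally, no finite amount of memory repairs the failure in Example II.1. Say that a rule has *finite memory* if its decisions are made by a finite automaton that reads the successive states.

*Corollary V.1:* Under Assumption II.1, there is an arm for which no finite-memory rule attains the supremum in Definition II.1.

*Proof:* A finite-memory rule is stationary on a finite product chain, so its values can be computed exactly, as in the proof of Theorem V.2. If such a rule always attained the supremum, enumerating automata would confirm every true inequality $\nu(x)\ge\mu$. After the rewards are scaled, Theorem V.1 confirms every true inequality $\nu(x)<\mu$. Running both procedures in parallel would contradict Theorem IV.1. ■

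## VI. Conclusion

For mean-semideviation and mean-AVaR with rational parameters, the exact tractability of the Gittins ratio is lost at every positive level of risk-aversion. Over all stopping times, RAI can be approximated efficiently, but the exact RAI policy cannot be implemented by any algorithm. Over stationary stopping times, the index can be computed exactly, but even approximating it is NP-hard. These are worst-case results about the index defined in [4]. They do not contradict the good empirical performance reported there for the greedy heuristic, and they do not apply to the retirement indices of [6]–[9].

Two questions remain open. One is the smallest number of states for which comparison is undecidable, which we have not tried to minimize. The other is whether comparison becomes decidable when the denominator is replaced with the upper evaluation $\varrho^\beta(1,\dots,1,0,\dots)$, since that change removes the maximum over $j$ in (9).

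## References

[1] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Stat. Soc. Ser. B*, vol. 41, no. 2, pp. 148–177, 1979.

[2] P. Varaiya, J. Walrand, and C. Buyukkoc, "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Trans. Autom. Control*, vol. AC-30, no. 5, pp. 426–439, 1985.

[3] J. Niño-Mora, "A $(2/3)n^3$ fast-pivoting algorithm for the Gittins index and optimal stopping of a Markov chain," *INFORMS J. Comput.*, vol. 19, no. 4, pp. 596–606, 2007.

[4] M. Malekipirbazari and Ö. Çavuş, "Risk-averse allocation indices for multiarmed bandit problem," *IEEE Trans. Autom. Control*, vol. 66, no. 11, pp. 5522–5529, 2021.

[5] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Math. Program.*, vol. 125, no. 2, pp. 235–261, 2010.

[6] F. Caro and A. Das Gupta, "Robust control of the multi-armed bandit problem," *Ann. Oper. Res.*, vol. 317, pp. 461–480, 2022.

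[7] M. J. Kim and A. E. B. Lim, "Robust multiarmed bandit problems," *Manage. Sci.*, vol. 62, no. 1, pp. 264–285, 2016.

[8] S. N. Cohen and T. Treetanthiploet, "Gittins' theorem under uncertainty," *Electron. J. Probab.*, vol. 27, Art. no. 17, 2022.

[9] M. Malekipirbazari and Ö. Çavuş, "Index policy for multiarmed bandit problem with dynamic risk measures," *Eur. J. Oper. Res.*, vol. 312, no. 2, pp. 627–640, 2024.

[10] J.-F. Raskin and O. Sankur, "Multiple-environment Markov decision processes," 2014, *arXiv:1405.4733*.

[11] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche, "On stochastic games with multiple objectives," in *Proc. MFCS*, 2013, pp. 266–277.

[12] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, pp. 5–34, 2003.

[13] J. Piribauer and C. Baier, "Positivity-hardness results on Markov decision processes," 2023, *arXiv:2302.13675*.

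[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Englewood Cliffs, NJ, USA: Prentice-Hall, 1967.

[15] P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier, and J. Sproston, "Qualitative analysis of VASS-induced MDPs," 2015, *arXiv:1512.08824*.

[16] R. Brenguier and V. Forejt, "Decidability results for multi-objective stochastic games," 2016, *arXiv:1605.03811*.

[17] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. IEEE FOCS*, 2000, pp. 86–92.

[18] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*. Philadelphia, PA, USA: SIAM, 2009.

[19] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. New York, NY, USA: McGraw-Hill, 1967.

[20] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, pp. 798–859, 2001.
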